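# Approximation exponent 0.279 for bi-quadratic maximization with nonnegative coefficients and diagonal quadratic constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the maximization of a bi-quadratic polynomial with nonnegative coefficients in $x\in\Re^n$ and $y\in\Re^m$. The constraints are $p+q$ axis-parallel ellipsoids containing the origin in their interiors. We give a randomized polynomial time algorithm that approximates this problem, and its bi-linear semidefinite programming (SDP) relaxation, within $O((m+n)^{0.279}\log^2(p+q+1))$. The hidden constant depends only on the offsets of the ellipsoids. For centred constraints, the same exponent holds for every quartic polynomial with nonnegative coefficients. As a consequence, weighted Max-2-CSP with $N$ variable–label pairs has a randomized $O(N^{0.279})$-approximation, which improves the exponent $1/3$ of Charikar, Hajiaghayi and Karloff. The running time is a polynomial of very large degree, and we do not show that the exponent is optimal.

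KEY WORDS: bi-quadratic optimization; bi-linear SDP relaxation; nonnegative tensor; approximation solution; constraint satisfaction

## 1. INTRODUCTION

The problem studied in this paper is

$$\begin{aligned}\max_{x\in\Re^n,\,y\in\Re^m}\quad &Q(x,y):=\sum_{i,s=1}^n\sum_{j,t=1}^m a_{ijst}x_iy_jx_sy_t+\sum_{i=1}^n\sum_{j=1}^m h_{ij}x_iy_j\\ \text{s.t.}\quad&\|F^kx+f^k\|\le1,\quad k=1,\dots,p,\\ &\|G^ly+g^l\|\le1,\quad l=1,\dots,q,\end{aligned}\tag{1}$$

under the following assumption.

*Assumption 1*
All $a_{ijst}$ and $h_{ij}$ are nonnegative. The matrices $(F^k)^\top F^k$ and $(G^l)^\top G^l$ are diagonal, and the feasible set is bounded. The offsets $\gamma_f:=\max_k\|f^k\|$ and $\gamma_g:=\max_l\|g^l\|$ are less than 1.

Thus each block may be constrained by any number of boxes, balls and weighted budgets on groups of coordinates. Replacing $xx^\top$ and $yy^\top$ by matrix variables gives the bi-linear SDP relaxation

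$$\begin{aligned}\phi_{\max}:=\max\quad&\sum a_{ijst}X_{is}Y_{jt}+\sum h_{ij}x_iy_j\\ \text{s.t.}\quad&(F^k)^\top F^k\cdot X+2(f^k)^\top F^kx+\|f^k\|^2\le1,\quad k=1,\dots,p,\\ &(G^l)^\top G^l\cdot Y+2(g^l)^\top G^ly+\|g^l\|^2\le1,\quad l=1,\dots,q,\\ &X\succeq xx^\top,\quad Y\succeq yy^\top.\end{aligned}\tag{2}$$

Ling, Zhang and Qi [1], following [2, 3], showed how to round solutions of such relaxations. The relaxation is itself NP-hard. They approximated it for one family of problems, with a factor quadratic in the dimension and linear in $p+q$, and asked for other families [1, Remark 5.1].

For (1), the best earlier bound that we know comes from the multilinear method of He, Li and Zhang [4]. It has order $\min\{m,n\}$, up to logarithms. On a single sphere in $\Re^N$, Bhattiprolu *et al.* [5] obtained $O(N^{1/2})$ for quartic forms with nonnegative coefficients.

Two special cases have been studied in more depth. For the densest $k$-subgraph problem, Bhaskara *et al.* [6] obtained the factor $N^{1/4+\varepsilon}$ by their log-density method. For Max-2-CSP, the best general bound that we know is the $O(N^{1/3})$ of Charikar, Hajiaghayi and Karloff [7]. Smaller exponents are known for satisfiable projection games [8, 9].

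We treat these problems through the common form

$$P^*:=\max_{z\in\Re^N}\ P(z):=\sum_{e\in[N]^4}w_ez_{e_1}z_{e_2}z_{e_3}z_{e_4}\quad\text{s.t.}\quad\sum_{v=1}^NM_{kv}z_v^2\le1,\quad k=1,\dots,K,\tag{3}$$

where $w\ge0$, $M\ge0$ entrywise, and $M$ has no zero column. Terms of lower degree can be included by adding a variable $z_0$ with $z_0^2\le1$. Let

$$\rho=0.27806\ldots\quad\text{be the root in }(0,1)\text{ of}\quad 1+\rho=3\rho^{2/3}.\tag{4}$$

For every fixed $\varepsilon>0$, we approximate (3) within $O(N^{\rho+\varepsilon}\log^2(K+1))$ in randomized polynomial time. Under Assumption 1, this gives a feasible point of (1) with

$$Q(\bar x,\bar y)\ge\frac{(1-\gamma_f)^2(1-\gamma_g)^2}{(1+\gamma_f)^2(1+\gamma_g)^2}\cdot\frac{c_\varepsilon\,\phi_{\max}}{(m+n)^{\rho+\varepsilon}\log^2(p+q+1)},\tag{5}$$

where $c_\varepsilon>0$ depends only on $\varepsilon$.

The algorithm solves a linear program (LP), conditions on a bounded number of indices, and adds up many independently conditioned solutions. Conditioning and combining small solutions come from [6], and entropy was used to round relaxations of nonnegative polynomials in [10]. Our LP is built from conditionally independent copies, the device of Zhang and Yeung [11]. The main step is the choice of what to condition on. We order the available information by an exchange rate between two entropies, much as in Fujishige's decomposition of a polymatroid [12], and stop at a random rate.

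Section 2 describes applications. Section 3 introduces the LP and proves that a good conditioning exists. Section 4 rounds the LP, first in expectation and then with high probability. Section 5 returns to (1) and (2).

*Notation.* We write $[N]=\{1,\dots,N\}$, and $\mathbf 1_S$ for the indicator vector of $S$. Square roots of vectors are entrywise. The restriction of a map $\omega$ to $A$ is $\omega_A$. For a set function $c$, put $c(A|B):=c(A\cup B)-c(B)$, and write $i$ for $\{i\}$. All input data are rational.

## 2. MOTIVATION: APPLICATIONS IN RISK BOUNDS AND CONSTRAINT SATISFACTION

In the portfolio model of [1], returns are bi-linear in two investment vectors and have independent random coefficients. Their variance therefore has the form

$$\sum_{i,j}\sigma_{ij}x_i^2y_j^2+\sum_i\sigma_i'x_i^2+\sum_j\sigma_j''y_j^2$$

with nonnegative coefficients. Finding the largest variance allowed by position limits and weighted quadratic limits on groups of positions is a problem of the form (3).

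An instance of weighted Max-2-CSP consists of variables with finite label sets, and nonnegatively weighted constraints on pairs of distinct variables. The aim is to satisfy the largest total weight. Introduce a coordinate $z_{v,a}$ for each variable–label pair, and impose $\sum_az_{v,a}^2\le1$ for each $v$. A constraint of weight $w$ on $(v,v')$ contributes $wz_{v,a}^2z_{v',b}^2$ to $P$ for every label pair $(a,b)$ that satisfies it.

Every assignment gives a feasible $z$ of the same value. Conversely, given a feasible $z$, choose labels independently, taking $a$ for $v$ with probability at least $z_{v,a}^2$. The expected satisfied weight is at least $P(z)$, and the method of conditional expectations finds an assignment that does as well.

Finally, maximizing $\sum z_u^2z_v^2$ over the edges $uv$ of a graph, subject to $z_v^2\le1$ and $\sum_vz_v^2\le k$, is the densest $k$-subgraph problem up to a constant factor. An exponent below $1/4$ for (3) would therefore improve on [6].

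## 3. LP RELAXATION OF (3)

We first reduce (3) to a counting problem. For $E\subseteq[N]^4$ and nonnegative vectors $u_1,\dots,u_4\in\Re^N$, define

$$\Phi(u_1,\dots,u_4):=\sum_{e\in E}\prod_{i=1}^4\sqrt{u_i(e_i)}.$$

To positive numbers $(w,t_1,\dots,t_4)$ associate

$$E:=\{e:w_e\ge w\},\qquad\mathcal U_i:=\{u\ge0:t_i^2Mu\le\mathbf 1\}.$$

*Lemma 3.1*
If $u_i\in\mathcal U_i$ for each $i$, then $z:=\frac14\sum_it_i\sqrt{u_i}$ is feasible for (3), and

$$P(z)\ge wt_1t_2t_3t_4\,\Phi(u_1,\dots,u_4)/256.\tag{6}$$

Suppose $P\ne0$ and $N\ge2$. After rescaling, one can list $O(\log^5N)$ choices of $(w,t_1,\dots,t_4)$, one of which has the following property. There are sets $S_i$ with $\mathbf 1_{S_i}\in\mathcal U_i$ such that $E^*:=E\cap(S_1\times\cdots\times S_4)$ satisfies

$$wt_1t_2t_3t_4|E^*|\ge P^*/O(\log^5N).\tag{7}$$

*Proof*
Each $t_i\sqrt{u_i}$ is feasible, so $z$ is feasible by convexity. Inequality (6) follows from $z\ge t_i\sqrt{u_i}/4$.

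Rescale so that $\max_ew_e=1$ and $1\le\max_kM_{kv}<4$ for every $v$. Feasible vectors then satisfy $|z_v|\le1$. A vector with at most four nonzero entries, each equal to $1/4$, is feasible. Hence $P^*\ge1/256$.

Take an optimal $z^*\ge0$. The terms in which $w_e$ or some $z^*_{e_i}$ is below $N^{-4}/512$ contribute at most $P^*/2$ in total. Sort the other terms into $O(\log^5N)$ classes by the conditions $w_e\in[w,2w)$ and $z^*_{e_i}\in[t_i,2t_i)$, where $w$ and the $t_i$ are powers of two. For the class with the largest contribution, put $S_i:=\{v:z_v^*\ge t_i\}$. That contribution is at most $32wt_1t_2t_3t_4|E^*|$, which proves (7). □

The sets $S_i$ are unknown to the algorithm. Our task is to find $u_i\in\mathcal U_i$ with $\Phi$ at least roughly $N^{-\rho}|E^*|$.

Fix an integer $J\ge3$, and put

$$\eta:=J^{-2},\qquad T:=(10J^2)^J,\qquad D:=\{1,2,3,4\}.$$

In Sections 3 and 4, a *constant* is a number depending only on $J$. By adding indices that occur in no tuple of $E$, we may assume that $N^\eta$ is an integer larger than any required constant. This multiplies $N$ by at most a constant.

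We construct finite sets $D=V_0\subseteq V_1\subseteq\cdots\subseteq V_T=:V$. Given $V_t$, put

$$\Theta_t:=\bigl((|V_t|+1)/\eta\bigr)^{2^{|V_t|+1}},\qquad\Lambda_t:=4T\,2^{|V_t|}\Theta_t.$$

For each $B\subseteq V_t$ and $l=1,\dots,\Lambda_t$, take an injection $\pi_{t,B,l}$ on $V_t$ that fixes each element of $B$ and sends the other elements to new ones. Different injections use disjoint sets of new elements. Let $V_{t+1}$ be the union of $V_t$ and all these images, and let $\pi_{t,B,0}$ be the identity. Finally, put $\Gamma:=4\prod_{t<T}(1+2^{|V_t|}\Lambda_t)$. Both $|V|$ and $\Gamma$ are constants.

Let $\alpha\in\eta\mathbb Z\cap[0,4]$. A *label* is a nondecreasing set function $c:2^V\to\eta\mathbb Z\cap[0,\Gamma]$ such that $c(\emptyset)=0$, $c(D)=\alpha$, and

$$\bigl|c(A\cup\pi A')+c(B)-c(A)-c(\pi A')\bigr|\le2\eta\tag{8}$$

whenever $\pi=\pi_{t,B,l}$ with $l\ge1$, and $A,A'$ are subsets of $V_t$ containing $B$.

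An *outcome* is a pair $(\omega,c)$, where $\omega\in[N]^V$, $\omega_D\in E$, and $c$ is a label. The program $\mathrm{LP}(\alpha)$ asks for a probability distribution $\nu$ on outcomes satisfying the following constraints.

**(C1)** For each $t<T$ and $B\subseteq V_t$, the pairs $(\omega\circ\pi_{t,B,l},\,c\circ\pi_{t,B,l})$, $l=0,\dots,\Lambda_t$, are exchangeable.

**(C2)** For all $A,B\subseteq V$, $\xi\in[N]^{A\cup B}$ and $\beta\in\eta\mathbb Z\cap[0,\Gamma]$,

$$\nu\bigl(\omega_{A\cup B}=\xi,\ c(A|B)=\beta\bigr)\le N^{\eta-\beta}\,\nu(\omega_B=\xi_B).$$

**(C3)** For all $i\in D$, $B\subseteq V$, $\xi\in[N]^B$ and $\beta\in\eta\mathbb Z\cap[0,\Gamma]$,

$$\Bigl(N^{\beta-\eta}\,\nu\bigl(\omega_i=v,\ \omega_B=\xi,\ c(i|B)=\beta\bigr)\Bigr)_{v\in[N]}\in\nu(\omega_B=\xi)\,\mathcal U_i.$$

**(C4)** For all $i\in D$ and $B\subseteq V$, we have $\nu\bigl(c(i|B)>c(i)+3\eta\bigr)\le N^{-\eta}$.

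These constraints are linear in $\nu$, and the program has polynomial size.

*Lemma 3.2*
$\mathrm{LP}(\alpha)$ is feasible for $\alpha=\eta\lfloor\eta^{-1}\log_N|E^*|\rfloor$.

*Proof*
Let $\mu_0$ be uniform on $E^*$. Given a distribution $\mu_t$ on $[N]^{V_t}$, define $\mu_{t+1}$ as follows. Draw $\omega_{V_t}$ from $\mu_t$. Then, independently for each $B$ and $l\ge1$, draw $\omega\circ\pi_{t,B,l}$ from $\mu_t$ conditioned on agreeing with $\omega$ on $B$. Put $\mu:=\mu_T$. Every atom of $\mu$ has probability at least $N^{-\Gamma}$.

For a sample $\omega$, put $\tilde c(A):=-\log_N\mu(\omega_A)$, where $\mu(\omega_A)$ is the marginal probability of the observed restriction. Let $c(A)$ be $\tilde c(A)$ rounded down to a multiple of $\eta$. By conditional independence, the left side of (8) vanishes for $\tilde c$. Hence $c$ is a label. Let $\nu$ be the law of $(\omega,c)$.

Given $\omega_B$, the maps $\omega\circ\pi_{t,B,l}$, $l\ge0$, are independent and identically distributed. Each determines $c\circ\pi_{t,B,l}$ by the same rule. This proves (C1).

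If $c(A|B)=\beta$, then $\mu(\omega_A|\omega_B)\le N^{\eta-\beta}$. This proves (C2). It also shows that the vector in (C3) is entrywise at most $\mu(\omega_B=\xi)\mathbf 1_{S_i}$, which proves (C3).

The ratio $\mu(\omega_i)/\mu(\omega_i|\omega_B)$ has mean at most 1. So $\tilde c(i|B)\le\tilde c(i)+\eta$ with probability at least $1-N^{-\eta}$. Allowing for rounding gives (C4). □

From now on, $\nu$ is an arbitrary feasible solution of $\mathrm{LP}(\alpha)$. For an outcome of positive probability, define

$$r(A):=-\log_N\nu(\omega_A).$$

Informally, after $\omega_L$ is revealed, index $i$ has $N^{r(i|L)}$ candidates, among which a mass of $N^{c(i|L)}$ can feasibly be spread.

We call an outcome *regular* if the following hold for all sets and indices concerned.

- **(R1)** $r(A)\le|A|+\eta$.
- **(R2)** $r(A|B')\le r(A|B)+\eta$ whenever $B\subseteq B'$.
- **(R3)** $c(A|B)\le r(A|B)+2\eta$.
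- **(R4)** $c(i|B)\le c(i)+3\eta$ for $i\in D$.
- **(R5)** For each $t<T$ and $B\subseteq V_t$, some $\pi=\pi_{t,B,l}$ with $l\ge1$ satisfies $c(\pi A)=c(A)$ and $|r(\pi A)-r(A)|<\eta$ for all $A\subseteq V_t$.

*Lemma 3.3*
An outcome drawn from $\nu$ is regular with probability at least $1/2$.

*Proof*
The mean of $1/\nu(\omega_A)$ is at most $N^{|A|}$, and the mean of $\nu(\omega_A|\omega_B)/\nu(\omega_A|\omega_{B'})$ is at most 1. By Markov's inequality, each instance of (R1) or (R2) fails with probability at most $N^{-\eta}$. The same holds for (R4) by (C4).

Suppose (R3) fails with $c(A|B)=\beta$ and $\omega_{A\cup B}=\xi$. Then $\nu(\xi)>N^{2\eta-\beta}\nu(\xi_B)$. By (C2), this event has probability at most $N^{-\eta}\nu(\xi)$, and we may sum over $\xi$. There are only a constant number of sets and values of $\beta$. Hence (R1)–(R4) all hold with probability at least $3/4$.

Now fix $t$ and $B$. Define the *type* of $l\in\{0,\dots,\Lambda_t\}$ to be the list

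$$\bigl(c(\pi_{t,B,l}A),\ \lfloor r(\pi_{t,B,l}A)/\eta\rfloor\bigr)_{A\subseteq V_t}.$$

The pairs in (C1) have the same law, so the type is the same function of each pair. The types are therefore exchangeable.

Under (R1) and (R3), the type of 0 lies in a fixed set of at most $\Theta_t$ types. In any outcome, at most $\Theta_t$ indices have a type that lies in this set and is shared by no other index. So the probability that 0 is such an index is at most $\Theta_t/(\Lambda_t+1)$. The sum of these bounds over $t$ and $B$ is at most $1/4$. Outside these events, (R1) and (R3) imply (R5). □

Put $\theta_j:=j/J$. For a chain $\emptyset=L_0\subseteq L_1\subseteq\cdots\subseteq L_J\subseteq V$, define the decrements

$$\begin{aligned}R_j&:=r(D|L_{j-1})-r(D|L_j),&C_j&:=c(D|L_{j-1})-c(D|L_j),\\ R_{ij}&:=r(i|L_{j-1})-r(i|L_j),&C_{ij}&:=c(i|L_{j-1})-c(i|L_j).\end{aligned}$$

The next lemma finds a chain along which the whole tuple loses $c$ at rate at most $\theta_j$ per unit of $r$, while each single index loses it at nearly that rate or more.

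*Lemma 3.4*
For every regular outcome there is a chain with $D\subseteq L_J$ such that, for all $j\in[J]$ and $i\in D$,

$$C_j\le\theta_jR_j+2\eta,\tag{9}$$

$$C_{ij}\ge\theta_{j-1}R_{ij}-10\eta.\tag{10}$$

*Proof*
We maintain a chain with $L_J=L_{J-1}\cup D$ and

$$g_j:=\theta_jR_j-C_j\ge0\qquad(1\le j<J).$$

Any such chain satisfies (9), the case $j=J$ being (R3). Start with $L_1=\cdots=L_{J-1}=\emptyset$. After $t$ modifications, the chain will lie in $V_t$.

Suppose (10) fails for some $(i,j)$. By (R4), $j\ge2$. Put $B:=L_{j-1}\cup\{i\}$, take $\pi$ from (R5) for $(t,B)$, and put $L':=\pi L_j$. Then $L_{j-1}\subseteq L'\subseteq V_{t+1}$, and

$$c(i|L')=c(i|L_j),\qquad|r(i|L')-r(i|L_j)|<2\eta.$$

Apply (8) with $A=L_{j-1}\cup D$ and $A'=L_j\cup\{i\}$. This gives

$$c(D|L_{j-1})-c(D|L')\le C_{ij}+2\eta.$$

By (R2),

$$\begin{aligned}r(D|L_{j-1})-r(D|L')&=\bigl[r(i|L_{j-1})-r(i|L')\bigr]+\bigl[r(D|B)-r(D|B\cup L')\bigr]\\&\ge R_{ij}-3\eta.\end{aligned}$$

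Replace each of $L_{j-1},\dots,L_{J-1}$ by $L'$, and replace $L_J$ by $L'\cup D$. The numbers $g_1,\dots,g_{j-2}$ are unchanged, and $g_j,\dots,g_{J-1}$ become zero. Since (10) failed, $g_{j-1}$ increases by at least

$$\theta_{j-1}(R_{ij}-3\eta)-C_{ij}-2\eta>5\eta.$$

Thus the vector $(\lfloor g_1/\eta\rfloor,\dots,\lfloor g_{J-1}/\eta\rfloor)$ strictly increases in lexicographic order.

By (R1)–(R3), we always have $g_j\le r(D|L_{j-1})+c(D|L_j)\le8+6\eta\le9$. So the vector takes fewer than $T$ values. The process stops after fewer than $T$ modifications, at a chain satisfying (10). □

Define $\Psi(\theta):=\min\{1,\rho/(1-\theta)\}$ for $0\le\theta<1$, and $\Psi(1):=1$.

*Lemma 3.5*
For $0\le\theta\le\theta'\le1$,

$$\theta\bigl(\Psi(\theta')-\Psi(\theta)\bigr)+\theta'\bigl(1-\Psi(\theta')\bigr)\le\rho.$$

*Proof*
The left side is unchanged when both arguments are truncated at $1-\rho$. So assume $\theta'\le1-\rho$, and put $s:=1-\theta'$ and $t:=1-\theta$. By the arithmetic–geometric mean inequality and (4), the left side equals

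$$1+2\rho-\Bigl(s+\frac\rho t+\frac{\rho t}s\Bigr)\le1+2\rho-3\rho^{2/3}=\rho.\qquad\square$$

For $L\subseteq V$, put $d_i(L):=c(i)-c(i|L)$. Let $I(L)\subseteq D$ consist of two indices with the smallest values of $d_i(L)$. Define the *loss*

$$\lambda(L):=\alpha-r(D|L)+\frac12\sum_{i\in D}\bigl(r(i|L)-c(i|L)\bigr)-\frac12\sum_{i\in I(L)}d_i(L).\tag{11}$$

Section 4 will show that this is essentially the exponent lost by rounding after conditioning on $\omega_L$. The main result of this section bounds it.

*Theorem 3.1*
Let $\nu$ be feasible for $\mathrm{LP}(\alpha)$. For every regular outcome, there is $L\subseteq V$ with $\lambda(L)\le\rho+27/J$.

*Proof*
Fix the outcome, and take the chain of Lemma 3.4. By (R1) and (R2),

$$-\eta\le R_{ij}\le R_j+\eta,\qquad\sum_jR_{ij}=r(i)\le1+\eta,\qquad\sum_j|R_{ij}|\le2.\tag{12}$$

Choose a random $\tau\in\{0,\dots,J-1\}$ with $\mathrm{Prob}(\tau<j)=\Psi_j:=\Psi(\theta_j)$ for $j\in[J]$. All probabilities and expectations in this proof refer to $\tau$. Put

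$$b_{ij}:=\mathrm{Prob}\bigl(\tau\ge j,\ i\in I(L_\tau)\bigr),\qquad\text{so that}\quad\sum_ib_{ij}=2(1-\Psi_j).$$

Since $\alpha=c(D)$, we can rewrite (11) as

$$\lambda(L)=c(D)-r(D|L)+\frac12\sum_i\bigl(r(i|L)-c(i)\bigr)+\frac12\sum_{i\notin I(L)}d_i(L).$$

Because $D\subseteq L_J$, each term telescopes along the chain. Hence

$$\mathbb E\lambda(L_\tau)=\sum_j\Bigl[C_j-\Psi_jR_j+\frac12\sum_i\bigl(\Psi_jR_{ij}-(\Psi_j+b_{ij})C_{ij}\bigr)\Bigr].$$

We have $0\le\Psi_j+b_{ij}\le1$, and (10) gives $C_{ij}\ge\theta_jR_{ij}-|R_{ij}|/J-10\eta$. Using (9) and (12) as well, we obtain

$$\mathbb E\lambda(L_\tau)\le\sum_j\Bigl[\frac12\sum_i\bigl(\Psi_j(1-\theta_j)-\theta_jb_{ij}\bigr)R_{ij}-(\Psi_j-\theta_j)R_j\Bigr]+\frac{24}J+2\eta.\tag{13}$$

Here the error $2\eta$ from (9) occurs only once, since the chain has $g_j\ge0$ for $j<J$.

We claim that

$$\sum_{i\in D}\max_j\theta_jb_{ij}\le2\rho.\tag{14}$$

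Let $j_i$ attain the $i$th maximum, and number the indices so that $j_1\le j_2\le j_3\le j_4$. The left side of (14) is the expectation of

$$\sum_{i\in I(L_\tau):\,j_i\le\tau}\theta_{j_i}.$$

This is at most the sum of the two largest $\theta_{j_i}$ with $j_i\le\tau$, missing terms being zero. These two can be taken one from $\{1,3\}$ and one from $\{2,4\}$. The expected contribution of $\{1,3\}$ is

$$\theta_{j_1}(\Psi_{j_3}-\Psi_{j_1})+\theta_{j_3}(1-\Psi_{j_3}),$$

which is at most $\rho$ by Lemma 3.5. The same holds for $\{2,4\}$. This proves (14).

Lemma 3.5 with $\theta=\theta'$ also gives $\theta_jb_{ij}\le\rho$. We can therefore choose numbers $s_i$ with

$$\max_j\theta_jb_{ij}\le s_i\le\rho,\qquad\sum_is_i=2\rho.$$

Put $\chi_j:=\Psi_j(1-\theta_j)/\rho\in[0,1]$, and split the coefficient in (13) as

$$\Psi_j(1-\theta_j)-\theta_jb_{ij}=\chi_j(\rho-s_i)+(\chi_js_i-\theta_jb_{ij}).$$

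The second summand is nonnegative: if $\Psi_j<1$ then $\chi_j=1$, and otherwise $b_{ij}=0$. Its sum over $i$ is $2(\Psi_j-\theta_j)$. Since $R_{ij}\le R_j+\eta$, its contribution to (13), together with $-(\Psi_j-\theta_j)R_j$, is at most $\eta$ for each $j$.

By (12), the first summand contributes in total

$$\frac12\sum_i(\rho-s_i)\sum_j\chi_jR_{ij}\le\rho(1+\eta+J\eta)\le\rho+\frac{2\rho}J.$$

Thus $\mathbb E\lambda(L_\tau)\le\rho+(25+2\rho)/J+2\eta\le\rho+27/J$, and some member of the chain has the required loss. □

## 4. APPROXIMATION SOLUTION OF (3)

We now describe the rounding of a feasible solution $\nu$. Its parameters are a set $L\subseteq V$ and numbers $\beta_i,\kappa_i\in\eta\mathbb Z\cap[0,\Gamma]$ for $i\in D$. For each $\xi$ with $\nu(\omega_L=\xi)>0$, define

$$u_i^\xi(v):=N^{\beta_i-\eta}\,\nu\bigl(\omega_i=v,\ c(i|L)=\beta_i,\ c(i)=\kappa_i\ \big|\ \omega_L=\xi\bigr).$$

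Put $d_i:=\kappa_i-\beta_i$. Constraint (C3), applied with $B=L$ and with $B=\emptyset$, gives

$$u_i^\xi\in\mathcal U_i,\qquad\sum_\xi\nu(\omega_L=\xi)\,u_i^\xi\in N^{-d_i}\mathcal U_i.\tag{15}$$

Let $d_{(1)}\le d_{(2)}$ be the two smallest $d_i$. Set

$$H:=\lceil N^{d_{(2)}}\rceil,\qquad\sigma_i:=\min\{1,N^{d_i}/H\}.$$

Draw $\xi_1,\dots,\xi_H$ independently from the law of $\omega_L$, and put

$$U_i:=\sigma_i\sum_{h=1}^Hu_i^{\xi_h},\qquad W:=\max\Bigl\{1,\ \max_{i,k}t_i^2(MU_i)_k\Bigr\},\qquad\hat u_i:=U_i/W.$$

By construction, $\hat u_i\in\mathcal U_i$ for every draw.

*Lemma 4.1*
For some choice of the parameters and some constant $\delta'>0$,

$$\mathbb E\,\Phi(\hat u_1,\dots,\hat u_4)\ge\frac{\delta'\,N^{\alpha-\rho-27/J-10\eta}}{\log^2(K+1)}.$$

*Proof*
There are only a constant number of parameter choices. By Lemma 3.3 and Theorem 3.1, for one of them the following event $\mathcal E$ has probability at least a constant $\delta>0$: the outcome is regular, $\lambda(L)\le\rho+27/J$, and $c(i|L)=\beta_i$ and $c(i)=\kappa_i$ for all $i$. Fix this choice. By (R4), $d_i\ge-3\eta$.

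We first estimate the value of one sample. Let $\mathcal E_i$ be the event that $c(i|L)=\beta_i$ and $c(i)=\kappa_i$. Then

$$u_i^{\omega_L}(\omega_i)=N^{\beta_i-\eta-r(i|L)}\,\nu(\mathcal E_i\mid\omega_i,\omega_L).$$

The probability that $\mathcal E_i$ occurs while the last factor is below $N^{-\eta}$ is at most $N^{-\eta}$. Hence, on a part of $\mathcal E$ of probability at least $\delta-4N^{-\eta}\ge\delta/2$,

$$u_i^{\omega_L}(\omega_i)\ge N^{c(i|L)-r(i|L)-2\eta}\qquad(i\in D).$$

Write $u^\xi=(u_1^\xi,\dots,u_4^\xi)$. Since $\omega_D\in E$ for every outcome, (11) gives

$$\mathbb E\,\Phi(u^{\xi_1})\ge\mathbb E_\nu\Bigl[N^{r(D|L)}\prod_i\sqrt{u_i^{\omega_L}(\omega_i)}\Bigr]\ge\frac\delta2\,N^{\alpha-\rho-27/J-4\eta-(d_{(1)}+d_{(2)})/2}.\tag{16}$$

Next we add up the samples. For each tuple, apply the Cauchy–Schwarz inequality to two of the four factors and monotonicity to the other two. This gives

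$$\Phi(\hat u_1,\dots,\hat u_4)\ge\frac{\sqrt{\sigma_1\sigma_2\sigma_3\sigma_4}}{W^2}\sum_{h=1}^H\Phi(u^{\xi_h}).\tag{17}$$

We have $N^{d_{(2)}}\le H\le2N^{d_{(2)}+3\eta}$, and so $\sigma_i\ge\frac12N^{\min\{0,\,d_i-d_{(2)}\}-3\eta}$. Therefore

$$H\sqrt{\sigma_1\sigma_2\sigma_3\sigma_4}\ge\tfrac14N^{(d_{(1)}+d_{(2)})/2-6\eta}.\tag{18}$$

It remains to control $W$. Fix $h$, and omit the $h$th sample from a load $t_i^2(MU_i)_k$. By (15), what remains is a sum $Z$ of independent variables in $[0,1]$ with $\mathbb EZ\le1$. Hence $\mathbb E\exp(Z)\le\exp(\mathrm e-1)<6$.

By Markov's inequality, with probability at least $1/2$ all $4K$ of these sums are at most $\ln(48K)$. This event is independent of $\xi_h$, and it implies $W\le1+\ln(48K)$. Consequently,

$$\mathbb E\bigl[\Phi(u^{\xi_h})/W^2\bigr]\ge\frac{\mathbb E\,\Phi(u^{\xi_h})}{2(1+\ln(48K))^2}.$$

Combining this with (16)–(18) proves the lemma. □

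*Theorem 4.1*
For each fixed $\varepsilon>0$ there are a constant $c'_\varepsilon>0$ and a randomized polynomial time algorithm with the following property. On any instance of (3), with $w\ge0$ and with $M\ge0$ having no zero column, it returns a feasible $z\ge0$ such that

$$\mathbb EP(z)\ge\frac{c'_\varepsilon P^*}{N^{\rho+\varepsilon}\log^2(K+1)}.$$

*Proof*
The cases $P=0$ and $N=1$ are trivial. Take $J:=\max\{3,\lceil62/\varepsilon\rceil\}$. For every choice listed in Lemma 3.1 and every $\alpha\in\eta\mathbb Z\cap[0,4]$, solve $\mathrm{LP}(\alpha)$. Whenever it is feasible, run the rounding for all parameter choices and form $z$ as in Lemma 3.1. Return the best point found. Square roots may be rounded down to within a factor of two, which preserves feasibility and loses only a constant factor. The running time is polynomial.

Consider the choice satisfying (7). By Lemma 3.2, $\mathrm{LP}(\alpha)$ is feasible for some $\alpha$ with $N^\alpha\ge N^{-\eta}|E^*|$. Lemma 4.1, (6) and (7) then give

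$$\mathbb EP(z)\ge\frac{P^*}{O\bigl(N^{\rho+27/J+11\eta}\log^5N\,\log^2(K+1)\bigr)}.$$

Since $27/J+11\eta\le31/J\le\varepsilon/2$, the result follows. □

*Theorem 4.2*
Fix $\varepsilon>0$, and let $0<\zeta<1$. Under the hypotheses of Theorem 4.1, one can compute a feasible $z\ge0$ that, with probability at least $1-\zeta$, satisfies

$$P(z)\ge\frac{c'_\varepsilon P^*}{2N^{\rho+\varepsilon}\log^2(K+1)}.$$

The running time is polynomial in the input size and $\log(1/\zeta)$.

*Proof*
Write the bound of Theorem 4.1 as $\mathbb EP(z)\ge bP^*$. Since $0\le P(z)\le P^*$, one run achieves $bP^*/2$ with probability at least $b/2$. Take the best of $\lceil(2/b)\ln(1/\zeta)\rceil$ independent runs. □

In the formulation of Max-2-CSP in Section 2, we have $K\le N$. Since $\rho<0.279$, Theorem 4.2 has the following consequence.

*Corollary 4.1*
Max-2-CSP with nonnegative weights and $N$ variable–label pairs can be approximated within $O(N^{0.279})$, with high probability, in randomized polynomial time. No satisfiability or projection property is required.

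## 5. APPROXIMATION SOLUTION OF (1) AND ITS RELAXED PROBLEM

We now transfer Theorem 4.2 to the bi-quadratic problem. The guarantee is measured against the relaxed optimum, so it applies to both (1) and (2).

*Theorem 5.1*
Suppose Assumption 1 holds. Fix $\varepsilon>0$, and let $0<\zeta<1$. In time polynomial in the input size and $\log(1/\zeta)$, one can compute a feasible solution $(\bar x,\bar y)$ of (1) that satisfies (5) with probability at least $1-\zeta$. Taking $X=\bar x\bar x^\top$ and $Y=\bar y\bar y^\top$ gives a feasible solution of (2) with the same value.

*Proof*
Consider the instance of (3) in $z=(\tilde x,\tilde y,z_0)$ with objective

$$P(z)=\sum a_{ijst}\tilde x_i\tilde y_j\tilde x_s\tilde y_t+\sum h_{ij}\tilde x_i\tilde y_jz_0^2$$

and constraints $\|F^k\tilde x\|^2\le1$, $\|G^l\tilde y\|^2\le1$ and $z_0^2\le1$. By Assumption 1, it satisfies the hypotheses of Theorem 4.1, with $N=m+n+1$ and $K=p+q+1$.

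Let $(X,x,Y,y)$ be feasible for (2), and put $s_k:=((F^k)^\top F^k\cdot X)^{1/2}$. Since $X\succeq xx^\top$, we have $\|F^kx\|\le s_k$. The $k$th constraint therefore gives $(s_k-\|f^k\|)^2\le1$, and so $s_k\le1+\gamma_f$. The same argument applies to $Y$.

Because the constraint matrices are diagonal, the point

$$\tilde x_i=\frac{\sqrt{X_{ii}}}{1+\gamma_f},\qquad\tilde y_j=\frac{\sqrt{Y_{jj}}}{1+\gamma_g},\qquad z_0=1$$

is feasible for (3). Moreover $|X_{is}|\le\sqrt{X_{ii}X_{ss}}$ and $|x_i|\le\sqrt{X_{ii}}$, and likewise for $Y$ and $y$. As the coefficients are nonnegative,

$$\phi_{\max}\le(1+\gamma_f)^2(1+\gamma_g)^2P^*.\tag{19}$$

Now let $z=(\tilde x,\tilde y,z_0)\ge0$ be the point from Theorem 4.2. Put $\bar x:=(1-\gamma_f)\tilde x$ and $\bar y:=(1-\gamma_g)\tilde y$. This pair is feasible for (1) by the triangle inequality, and

$$Q(\bar x,\bar y)\ge(1-\gamma_f)^2(1-\gamma_g)^2P(z).$$

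Rounding the two scale factors down to rationals loses only a constant factor. Together with (19) and Theorem 4.2, this proves (5). □

*Remark 5.1*
(a) We fall short of the exponent $1/4$ known for densest $k$-subgraph. The difference arises only because the pair $I(L_j)$ may change along the chain. If it does not change, then taking $\Psi(\theta)=\theta$ in (13) gives the loss $1/4+O(1/J)$. We do not know whether $1/4$ is attainable for all instances of (3).

(b) The degree of the running time grows like a tower in $1/\varepsilon$. The results concern polynomial time approximability and do not give a practical method.

(c) Nonnegative coefficients are used to discard cross terms, and diagonal constraints are used to add solutions in the squared variables. The proof does not cover signed coefficients or general ellipsoids.
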